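\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{Buffer Size for Local Routing of\\ Adversarial Traffic to Several Destinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider packet forwarding in an $n$-node tree whose links have unit capacity and point toward the root. An adversary injects packets for $d$ destinations, at rate $\rho=1$ and with burstiness $\sigma=0$. It is known that buffers of size $d+1$ suffice for a centralized algorithm, and that for $d=1$ the optimal buffer size for local algorithms is $\Theta(\log n)$.

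We show that a second destination makes the cost of locality polynomial. For every fixed $d\ge2$, there are trees on which every local algorithm needs buffers of size $\Omega(n^{1-1/d})$. The bound assumes only that information travels $O(1)$ hops per round, so it allows randomization, memory and control messages. If information travels $\ell$ hops per round, the bound is $\Omega(n^{1-1/d}/\ell)$. We also show that the exponent is optimal. If nodes know the tree and the destinations, and may store and exchange control information, then a deterministic local algorithm handles every such injection pattern with buffers of size $O(n^{1-1/d})$.
\end{abstract}

\section{Introduction}

We study store-and-forward networks in which an adversary injects packets and an algorithm decides when each packet moves along its route. Injections obey a $(\rho,\sigma)$ bound, as in the work of Cruz~\cite{Cruz} and in adversarial queuing theory~\cite{aqt}: any $t$ consecutive rounds bring at most $\rho t+\sigma$ packets that need a given link. Our question is how much larger the buffers must be when there is no central controller.

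Miller and Patt-Shamir~\cite{MP} raised this question for trees in which all packets go to the root. They gave a centralized algorithm with buffers of size $\sigma+2\rho$, and showed that local downhill rules need buffers of size $\Omega(n)$. They asked about other local algorithms, about coordination within a limited range, and about multiple destinations.

For a single destination, locality turned out to be cheap. With unit capacities, the optimal buffer size for local algorithms is $\Theta(\log n+\sigma)$~\cite{DLNO,PR17}, and nodes that see to distance $O(\log n)$ match a central controller up to a constant factor~\cite{PR19}. For a central controller, a few more destinations are also cheap: Miller, Patt-Shamir and Rosenbaum~\cite{MPR} showed that buffers of size $1+d+\sigma$ suffice on directed trees with $d$ destinations. They left open the problem of finding a local algorithm for this case. The best lower bound that we know of for that problem is $\Omega(d+\log n)$, which follows from~\cite{DLNO,PR17}. It leaves room for logarithmic buffers whenever $d$ is constant.

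We present two results, both for unit capacities, $\rho=1$ and $\sigma=0$. The main one is negative. For every fixed $d\ge2$, we construct trees on which every local algorithm needs buffers of size $\Omega(n^{1-1/d})$. With two destinations, a central controller needs $3$ slots per node, while a local algorithm needs $\Omega(\sqrt n)$. Here ``local'' means only that information travels $O(1)$ hops per round. If it travels $\ell$ hops per round, the bound is divided by $\ell$. In particular, with two destinations, constant buffers can require $\ell$ to be proportional to the depth of the tree. With $O(\log n)$ destinations, local algorithms need buffers of size $\Omega(n/\log n)$ even on trees of bounded degree.

Our second result shows that the exponent cannot be raised. For fixed $d\ge2$, we give a local algorithm that uses buffers of size $O(n^{1-1/d})$ on every directed tree. Unlike the local rules of~\cite{MP}, it uses memory, control messages and knowledge of the network. The worst-case buffer size for $(1,0)$-bounded traffic is therefore as follows.

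\begin{center}
\begin{tabular}{l|cc}
 & centralized & local\\ \hline
one destination & $\Theta(1)$ \cite{MP} & $\Theta(\log n)$ \cite{DLNO,PR17}\\
fixed $d\ge2$ & $\Theta(1)$ \cite{MPR} & $\Theta(n^{1-1/d})$ (this paper, control messages allowed)
\end{tabular}
\end{center}

\subsection{More related work}

Polynomial lower bounds were known for lines with polynomially many destinations and for directed acyclic graphs~\cite{PR17,MPR}. Those bounds hold even for offline algorithms, so they do not measure the cost of locality. Rosenbaum~\cite{Ros} considers a stronger, locally bursty adversary on single-destination trees. Against it, local and centralized algorithms both need buffers of size $\Theta(\log n)$.

Like the logarithmic lower bounds of~\cite{DLNO,PR17}, our argument uses two injection patterns that certain nodes cannot tell apart in time. Those arguments gain a constant at each of $\log n$ distance scales, whereas ours gains repeatedly at a single scale. We prevent some queues from draining by refilling them at full rate. This resembles the anchoring used by Kuszmaul and Westover~\cite{KW} in the variable-processor cup game. Our potential function prices links by differences of packet weights, as in the analysis of backpressure routing~\cite{TE}.

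Our algorithm uses four classical tools: shifted decompositions~\cite{Baker}, Chv\'atal's description of the edges of a stable set polytope~\cite{Chv}, a special case of Shephard's criterion for Minkowski summands~\cite{She}, and online rounding of the kind used for the chairman assignment problem~\cite{Tij}. We prove the versions that we need.

\paragraph{Organization of the paper.}
Section~\ref{model} gives the model. Section~\ref{lower} proves the lower bound, and Section~\ref{upper} presents the matching algorithm. Section~\ref{conc} lists open problems.

\section{Model}\label{model}

\paragraph{The system.}
The network is a tree with $n$ nodes in which every edge points toward the root and has capacity $1$. We write $\dist(u,v)$ for the distance in the underlying undirected tree. A set $W$ of nodes is the set of \emph{destinations}.

\paragraph{Input.}
Each packet is injected at some node, and its \emph{route} is the directed path from that node to a destination that is a proper ancestor of it. An injection pattern is \emph{$(\rho,\sigma)$-bounded} if, for every edge $e$ and every $t$ consecutive rounds, at most $\rho t+\sigma$ of the packets injected in these rounds have $e$ on their route. Thus a pattern is $(1,0)$-bounded exactly when the routes injected in each round are edge-disjoint.

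\paragraph{Executions.}
Buffers are initially empty. In each round, the adversary first injects packets, and then every node may forward one packet. A packet is removed when it reaches its destination. The \emph{load} of a node is the number of packets that it holds. The buffer size needed by an algorithm is the largest load that occurs at any time.

\paragraph{Algorithms.}
The \emph{decision} of a node in a round specifies whether it forwards a packet and, if so, the destination of that packet. Algorithms may know the tree and $W$.

\begin{definition}
An algorithm has \emph{speed} $\ell\ge1$ if the decision of each node $v$ in each round $t$ is determined by the algorithm's random bits and by the injections at nodes $u$ in rounds $s\le t$ with $\dist(u,v)\le\ell(t-s+1)$. An algorithm of constant speed is called \emph{local}.
\end{definition}

If each decision depends only on the buffers within distance $r$, then the algorithm has speed $r+1$, by induction on the rounds. The definition therefore covers the local algorithms of~\cite{MP} and the semi-local algorithms of~\cite{PR19}. It also allows unbounded memory, shared randomness and arbitrary messages between neighbors.

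\paragraph{Target Problem: Several Destinations on Trees.}
We want the smallest buffer size that an algorithm of given speed can guarantee against $(1,0)$-bounded patterns. A lower bound for these patterns also holds for every $\sigma>0$. Our benchmark is the following result.

\begin{theorem}[{\cite[Proposition 3.5]{MPR}}]\label{central}
Suppose that every leaf-to-root path contains at most $d$ destinations. Then a centralized online algorithm keeps all loads at most $1+d+\sigma$ on every $(1,\sigma)$-bounded pattern.
\end{theorem}

\section{A Lower Bound for Local Algorithms}\label{lower}

In this section, we construct a tree and a random injection pattern that force large buffers on every algorithm of speed $\ell$.

The idea is easiest to see for two destinations. A long main branch competes with a long side branch for one link. The adversary fills one of the two from its far end, so the algorithm must divide the link between them before it learns which one is being filled. The adversary then moves to another side branch, and uses one-hop packets to stop the algorithm from undoing its error. Errors against $m$ side branches add up in the main branch. With $d$ destinations, the main branch competes with $d-1$ side branches at a time. These act as the digits of a counter, and about $m^{d-1}$ errors add up.

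\subsection{The bad scenario}

\paragraph{The network.}
Fix integers $d,m\ge2$, and let $k=d-1$ and $L=m^k$. The tree $G_{d,m}$ has a \emph{trunk} $r_0\to r_1\to\dots\to r_k$, whose $d$ nodes are the destinations. A \emph{branch} is a directed path of $L$ nodes. Its first node is its \emph{source}, and its last node, the \emph{exit}, has an edge into the trunk. There is one \emph{main branch}, which enters $r_0$. For $1\le j\le k$, let
\[
A_j=\{\,i\,m^{j-1} : 1\le i\le 2m-1\,\}.
\]
For each $a\in A_j$, there is a \emph{side branch} $(j,a)$ that enters $r_{j-1}$. The tree has depth $L+k$, and it has $k+1+L(1+k(2m-1))\le 2d\,m^d$ nodes.

\paragraph{The counter.}
Let $\eps_1,\eps_2,\dots$ be independent uniform signs, and let $S_p=\eps_1+\dots+\eps_p$, with $S_0=0$. For $0\le j\le k$, let $Y^j_p$ be the last term of $S_0,\dots,S_p$ that is divisible by $m^j$. Define the vector $\theta(p)$ of \emph{prices} by
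\[
\theta_j(p)=m^j+Y^{j-1}_p-Y^j_p\qquad(1\le j\le k).
\]
We call $\delta^j_p=Y^j_p-Y^j_{p-1}\in\{0,\pm m^j\}$ the $j$th \emph{carry}. Writing $\unit_j$ for the unit vectors and $\unit_{k+1}=0$, we have
\begin{equation}\label{update}
\theta(p)=\theta(p-1)+\eps_p\unit_1+\sum_{j=1}^k\delta^j_p\,(\unit_{j+1}-\unit_j).
\end{equation}
The next lemma shows that each price names a side branch and that carries are rare.

\begin{lemma}\label{walk}
For all $p$ and $1\le j\le k$, we have $\theta_j(p)\in A_j$. Conditioned on any values of $\eps_1,\dots,\eps_{p_0}$, for every $K$,
\[
\E\sum_{p=p_0+1}^{p_0+K}|\delta^j_p|\le \frac{K}{m^j}+m^j .
\]
\end{lemma}
\begin{proof}
Let $X_p=S_p-Y^j_p$, so that $|X_p|<m^j$. Let $p'\le p$ be the last time at which the walk is at a multiple of $m^{j-1}$. Then $Y^j_{p'}=Y^j_p$, so $Y^{j-1}_p-Y^j_p=X_{p'}$. This is a multiple of $m^{j-1}$ whose absolute value is less than $m^j$, which proves the first claim.

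A nonzero carry occurs exactly when $|X_{p-1}+\eps_p|=m^j$, and then $X_p=0$. Hence $X_p^2=(X_{p-1}+\eps_p)^2-m^j|\delta^j_p|$. Taking expectations gives $m^j\,\E|\delta^j_p|=1+\E X_{p-1}^2-\E X_p^2$. Summing over $p$ proves the second claim.
\end{proof}

\paragraph{The injections.}
Our goal is a load greater than $B=L/(168\ell)$. If $B<1$, a single packet suffices, so we assume that $L\ge168\ell$. Time is divided into phases of $T=\lfloor L/(2\ell)\rfloor$ rounds. In every round of phase $p\ge1$, with $\theta=\theta(p-1)$, the adversary does the following.
\begin{enumerate}
\item If $\eps_p=+1$, it injects a packet for $r_k$ at the source of the main branch.
\item If $\eps_p=-1$, then for every $j$ it injects a packet for $r_j$ at the source of branch $(j,\theta_j)$.
\item In both cases, for every side branch $(j,a)$ with $a>\theta_j$, it injects a packet for $r_{j-1}$ at the exit of that branch. We call these one-hop packets \emph{blockers}.
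\end{enumerate}
The routes of each round are edge-disjoint, so the pattern is $(1,0)$-bounded.

\subsection{Analysis}

Fix an algorithm of speed $\ell$, and fix its random bits. In a configuration $C$, we count packets as follows.
\begin{itemize}
\item $Q$ is the number of packets in the main branch.
\item $z_j$ is the number of packets in the trunk that still have to cross $(r_{j-1},r_j)$.
\item $q_{j,a}$ is the number of packets for $r_j$ in branch $(j,a)$.
\item $y_{j,a}$ is the number of blockers in branch $(j,a)$. All of them are at its exit.
\end{itemize}
For $\theta\in\mathbb R^k$, and with $x^+=\max\{x,0\}$, define the potential
\[
\Phi(C,\theta)=Q\sum_{j=1}^k\theta_j+\Psi(C,\theta),\qquad
\Psi(C,\theta)=\sum_{j=1}^k\Bigl(\theta_jz_j+\sum_{a\in A_j}\bigl(a\,q_{j,a}+(a-\theta_j)^+y_{j,a}\bigr)\Bigr).
\]
Let $C_p$ be the configuration at the end of phase $p$. We pass from $\Phi(C_{p-1},\theta(p-1))$ to $\Phi(C_p,\theta(p))$ in three steps: we run the phase, then add $\eps_p$ to the first price, and then apply the carries. The first step cannot lower the potential.

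\begin{lemma}\label{monotone}
For $\theta=\theta(p-1)$, we have $\Phi(C_p,\theta)\ge\Phi(C_{p-1},\theta)$.
\end{lemma}
\begin{proof}
For either value of $\eps_p$, the injections of one round raise $\Phi$ by exactly
\[
\sum_j\theta_j+\sum_{j,a}(a-\theta_j)^+.
\]
Now consider the forwarded packets. A move inside a branch changes nothing. A move out of the main branch lowers $Q$ by $1$ and raises every $z_j$ by $1$, so it leaves $\Phi$ unchanged. A move over $(r_{j-1},r_j)$ lowers $\Phi$ by $\theta_j>0$. A move out of branch $(j,a)$ lowers $\Phi$ by $(a-\theta_j)^+$ if the packet is a blocker, and by $a-\theta_j$ otherwise. Each edge carries at most one packet, so the total decrease is at most the increase.
\end{proof}

The second step raises the potential in expectation. This is the only place where we use the speed of the algorithm.

\begin{lemma}\label{coin}
Fix $\eps_1,\dots,\eps_{p-1}$, and let $\theta=\theta(p-1)$. Then
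$\E[\Phi(C_p,\theta+\eps_p\unit_1)-\Phi(C_p,\theta)]\ge T/2$.
\end{lemma}
\begin{proof}
Up to the end of phase $p$, the sign $\eps_p$ affects only the injections made at sources during that phase. Every source is at distance at least $L-1>\ell T$ from every exit and every trunk node. The decisions of these nodes during the phase are therefore the same for both signs. It follows that, in $C_p$, the numbers $z_1$ and $y_{1,a}$ do not depend on $\eps_p$, while $Q$ is larger by exactly $T$ for $\eps_p=+1$ than for $\eps_p=-1$. The difference in the statement equals
\[
\eps_pQ+\eps_pz_1+\sum_{a\in A_1}y_{1,a}\bigl((a-\theta_1-\eps_p)^+-(a-\theta_1)^+\bigr).
\]
The first term has expectation $T/2$, and the second has expectation $0$. The sum has non-negative expectation because $x\mapsto x^+$ is convex.
\end{proof}

In the third step, every carry except the $k$th preserves the sum of the prices. Its cost therefore does not involve the large quantity $Q$.

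\begin{lemma}\label{carry}
If all loads in $C_p$ are at most $B$, then
\[
\Phi(C_p,\theta(p))\ge\Phi(C_p,\theta(p-1)+\eps_p\unit_1)-LB\,|\delta^k_p|-\sum_{j=1}^k2m(2j+1)B\,|\delta^j_p| .
\]
\end{lemma}
\begin{proof}
By~\eqref{update}, the carries change $\sum_j\theta_j$ by $-\delta^k_p$. Since $Q\le LB$, the first term of $\Phi$ changes by at most $LB|\delta^k_p|$. Next, $z_j\le jB$ and $\sum_ay_{j,a}\le 2mB$. The slope of $\Psi$ in coordinate $j$ lies between $-\sum_ay_{j,a}$ and $z_j$, so its absolute value is at most $2mjB$. The $j$th carry changes only coordinates $j$ and $j+1$, each by at most $|\delta^j_p|$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For all integers $d,m\ge2$ and every $\ell\ge1$, there is a probability distribution on $(1,0)$-bounded patterns in $G_{d,m}$ with the following property. For every algorithm of speed $\ell$, deterministic or randomized, with probability $1$ some load eventually exceeds $m^{d-1}/(168\ell)$.
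\end{theorem}
\begin{proof}
Fix the random bits of the algorithm and the signs $\eps_1,\dots,\eps_{p_0}$. Suppose that, for every choice of the next $K$ signs, all loads are at most $B$ until the end of phase $p_0+K$. Since $m\ge2$,
\[
\frac{L}{m^k}+\sum_{j=1}^k\frac{2m(2j+1)}{m^j}\le 1+4\sum_{j\ge1}\frac{2j+1}{2^j}=21 .
\]
Lemmas~\ref{walk}--\ref{carry} therefore give
\[
\E\,\Phi(C_{p_0+K},\theta(p_0+K))\ge\Phi(C_{p_0},\theta(p_0))+K\,(T/2-21B)-c_1,
\]
where $c_1$ depends only on $d$, $m$ and $\ell$. Prices and loads are bounded, so both potentials lie in an interval $[0,c_2]$ that also depends only on $d$, $m$ and $\ell$. Moreover, $T>L/(4\ell)$, so $T/2-21B>0$. We obtain a contradiction for any $K>(c_1+c_2)/(T/2-21B)$.

Fix such a $K$. We have shown that every sequence of signs has an extension by $K$ signs under which some load exceeds $B$. Hence the probability that no load exceeds $B$ in the first $iK$ phases is at most $(1-2^{-K})^i$, which tends to $0$. This holds for every value of the algorithm's random bits.
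\end{proof}

\subsection{Local vs.\ centralized algorithms}

Different choices of the parameters give the following separations. In each case, the centralized bound comes from Theorem~\ref{central}.

\begin{corollary}\label{separation}
Against $(1,0)$-bounded patterns, every algorithm of speed $\ell$ needs buffers of the following sizes.
\begin{enumerate}
\item For fixed $d\ge2$, size $\Omega(n^{1-1/d}/\ell)$ on some $n$-node trees with $d$ destinations. Size $d+1$ suffices centrally.
\item Size $\Omega(D/\ell)$ on some trees of depth $D$ with two destinations. Size $3$ suffices centrally.
\item Size $\Omega(n/(\ell\log n))$ on some $n$-node trees with in-degrees at most $4$ and at most $\log_2n$ destinations. Size $1+\log_2n$ suffices centrally.
\item For fixed $d\ge2$, size $\Omega(n^{1-1/d}/\ell)$ on some $n$-node binary trees with at most $d$ destinations on each leaf-to-root path. Size $d+1$ suffices centrally.
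\end{enumerate}
\end{corollary}
\begin{proof}
For (1), take $m=\lfloor(n/(2d))^{1/d}\rfloor$ and add idle leaves to reach $n$ nodes. For (2), take $d=2$ and $m=D-1$. For (3), take $m=2$. Then $2^d\le n\le 2d\,2^d$, so $L\ge n/(4\log_2n)$.

For (4), replace the edges from the branches $(j,a)$ into $r_{j-1}$ by a binary tree with $2m-1$ leaves whose root has an edge into $r_{j-1}$. Each exit has an edge into its own leaf, and that leaf becomes the destination of its blockers. The node $r_0$ is no longer a destination. We count the packets in this binary tree in $z_j$. Lemmas~\ref{monotone} and~\ref{coin} hold with the same proofs. In Lemma~\ref{carry}, we now have $z_j\le(j+4m)B\le5mjB$, so the constant $21$ in the proof of Theorem~\ref{main} becomes $51$. That proof then applies with $B=L/(408\ell)$, and the tree still has $O(dm^d)$ nodes.
\end{proof}

The bound in (2) is tight for $\ell\le D$. An algorithm of speed $\ell$ can hold each injected packet for $\lceil2D/\ell\rceil$ rounds and simulate the centralized algorithm with that delay, using buffers of size $O(D/\ell)$. For one destination, the corresponding bound for nodes that see to distance $\ell$ is $\Theta(\lceil(\log D)/\ell\rceil)$~\cite{PR19}.

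\section{The Guess-And-Repay Algorithm}\label{upper}

In this section, we give an algorithm of speed $1$ that matches Corollary~\ref{separation}(1). We fix $d\ge2$, assume that $|W|\le d$, and consider only $(1,0)$-bounded patterns. We may assume that the root is a destination, because the subtrees of the topmost destinations can otherwise be treated separately. Let
\[
\Lambda=\lceil n^{1-1/d}\rceil,\qquad N=n/\Lambda,\qquad \gamma=(d+1)^{2d},\qquad H=4\gamma\,nN^{d-2}.
\]
Note that $1\le N\le N^{d-1}\le\Lambda$ and $H\ge n$.

\subsection{Algorithm}

Let $\alpha_{e,w}(t)$ be $1$ if a packet for $w$ injected in round $t$ has $e$ on its route, and $0$ otherwise. Ideally, every edge would forward according to $\alpha(t)$, moving a train of packets along each new route. A node cannot learn $\alpha(t)$ in time, so we cut the tree into regions of small depth. Each region guesses the traffic that comes from outside, and uses later guesses to repay its errors. We will show that the accumulated error on the boundary of a region is $O(H)$. Averaging over $\Lambda$ ways of cutting the tree reduces the error at each node to $O(H/\Lambda)=O(\Lambda)$.

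\paragraph{Regions.}
An edge is \emph{heavy} if the subtree rooted at its tail has at least $\Lambda$ nodes, and \emph{light} otherwise. Every edge after a heavy edge is heavy. For a \emph{shift} $h\in\{0,\dots,\Lambda-1\}$, cut all heavy edges whose tail has depth $h$ modulo $\Lambda$. The resulting components are the \emph{regions}. A directed path in a region has fewer than $\Lambda$ light edges and fewer than $\Lambda$ heavy edges, so a region has diameter less than $4\Lambda$.

Fix a region $R$, and let $E_R$ be the set of edges with an endpoint in $R$. The cut edges that enter $R$ are its \emph{inputs}. Unless $R$ contains the root, one cut edge leaves $R$, and we call it the \emph{output}. We say that a quantity is \emph{known at time $t$} if it is determined by the injections at nodes $v$ in rounds $s$ with $s+\dist(v,R)\le t$.

\paragraph{Gates and requests.}
The \emph{gates} of $R$ are its output and the edges of $E_R$ whose head is a destination. Each edge $e\in E_R$ has a \emph{next gate}: the first gate on the path that starts with $e$ and leads to the root. Every route that contains $e$ also contains its next gate.

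Inputs with the same next gate $g$ form a \emph{group}, which we also denote by $g$. Let $n_g$ be the total number of nodes in the subtrees behind these inputs. Then $n_g\ge\Lambda$ and $\sum_gn_g\le n$, so there are at most $N$ groups.

A \emph{request} is a pair $(g,w)$, where $g$ is a group and $w$ is a destination reachable through $g$. It \emph{occupies} the gates on the path that starts with $g$ and ends at $w$. Two requests \emph{conflict} if they occupy a common gate. A packet for $w$ whose route enters $R$ through an input of group $g$ \emph{makes} the request $(g,w)$. Let $b(t)$ be the indicator vector of the requests made by packets injected in round $t$. These requests are conflict-free. The request made by group $g$ in round $t$, if any, and the input that it uses are known at time $t+n_g$.

\begin{definition}
Let $U$ be a set of groups and $F$ a set of gates. The polytope $P(U,F)$ is the convex hull of the indicator vectors of the conflict-free sets of requests from groups in $U$ that occupy no gate of $F$.

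An \emph{exchange} of $U$ is a vector $\one_A-\one_{A'}$, where $A$ and $A'$ are disjoint conflict-free sets of requests from groups in $U$, and $A\cup A'$ is nonempty and connected under the conflict relation. The polytope $Z(U)$ consists of all sums $\sum_\xi\lambda_\xi\xi$ over the exchanges $\xi$ of $U$, with $0\le\lambda_\xi\le1$.
\end{definition}

Informally, $P(U,F)$ contains the possible guesses and $Z(U)$ contains the errors that we tolerate. We call $u\in P(U,F)$ \emph{safe} for $x\in Z(U)$ if
\[
x+u'-u\in Z(U)\qquad\text{for all }u'\in P(U,F).
\]
Lemma~\ref{safe} shows that a safe point always exists. We fix a rule for choosing one.

\paragraph{Step 1: Guessing the requests.}
Information from different groups arrives with different delays, so we guess in levels. For $i\ge0$, let $U_i=\{g:n_g>2^{i-1}\}$, and let $I$ be the largest index with $U_I\ne\emptyset$. (If $R$ has no inputs, there is nothing to guess.) Let $b^i(t)$ be $b(t)$ with the coordinates of the groups in $U_i$ set to zero. Let $F_i(t)$ consist of the gates occupied by the requests in $b^i(t)$ and the gates on the routes injected inside $R$ in round $t$.

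Set $u^{I+1}(t)=b(t)$, and set $x^i(t)=0$ for $t\le0$. For $0\le i\le I$ and $t\ge1$, define
\begin{align}
u^i(t)&=b^i(t)+\bigl(\text{a point of $P(U_i,F_i(t))$ that is safe for $x^i(t-2^i)$}\bigr),\label{guess}\\
x^i(t)&=x^i(t-2^i)+u^{i+1}(t)-u^i(t).\label{debt}
\end{align}
Thus level $i$ guesses the answer of level $i+1$, and keeps a separate error vector for each residue of $t$ modulo $2^i$. The guess of the region is $u(t)=u^0(t)$.

\paragraph{Step 2: Choosing the inputs.}
A guess names a group, and we must still choose inputs within that group. We do this by replaying old requests in order. Fix a request $(g,w)$, and let
\[
\bar u(t)=\sum_{s\le t}u_{g,w}(s),\qquad \bar b(t)=\sum_{s\le t}b_{g,w}(s).
\]
For $j\ge1$, let $e_j$ be the input used by the $j$th packet that makes this request. For $j\le0$, let $e_j$ be a fixed input of the group. In round $t$, for every integer $j$, we send flow for $w$ along the path that starts with $e_j$ and ends at $w$. The amount is the length of
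\[
(j-1,\,j]\ \cap\ \bigl(\bar u(t-1)-H-n,\ \bar u(t)-H-n\bigr].
\]
We also send one unit along the route of each packet injected inside $R$ in round $t$. For $e\in E_R$, let $f^R_{e,w}(t)$ be the total flow for $w$ on $e$.

\paragraph{Step 3: Forwarding.}
For a shift $h$, let $f^h_{e,w}(t)=f^R_{e,w}(t)$, where $R$ is the region that contains the head of $e$. Let $f$ be the average of $f^h$ over the $\Lambda$ shifts.

We round $f$ to a $0/1$ schedule $\hat f$. Each edge $e$ has a credit for each destination, initially $0$. For $t=1,2,\dots$, add $f_{e,w}(t)$ to the credit of each $w$. If some credit is now at least $1$, take the first such $w$, subtract $1$ from its credit, and set $\hat f_{e,w}(t)=1$. All other entries of $\hat f$ are $0$.

Finally, let $\tau=4\Lambda$. A packet injected in round $t$ is held at its node and \emph{released} in round $t+\tau$. If $\hat f_{e,w}(t)=1$, then in round $t+\tau$ the tail of $e$ forwards a released packet for $w$, provided that it has one.

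\subsection{Analysis}

We first show that Step 1 is well defined.

\begin{lemma}\label{safe}
For all $U$, $F$ and $x\in Z(U)$, some point of $P(U,F)$ is safe for $x$.
\end{lemma}
\begin{proof}
Write $P=P(U,F)$ and $Z=Z(U)$. Let $\one_S$ and $\one_{S'}$ be the endpoints of an edge of $P$. We claim that their difference is an exchange. Otherwise, the symmetric difference $S\triangle S'$ has a connected component $J\ne S\triangle S'$. The sets $S\triangle J$ and $S'\triangle J$ are conflict-free and avoid $F$. They give two other vertices of $P$ with the same midpoint, which is impossible for an edge.

Now consider the support functions
\[
\phi_P(y)=\max_{u\in P}\langle y,u\rangle,\qquad \phi_Z(y)=\sum_\xi\langle y,\xi\rangle^+ .
\]
Along a generic line with direction $\eta$, the function $\phi_P$ is piecewise linear. Its slope changes only where the maximizer moves between the endpoints of an edge of $P$. If $\xi$ is the difference of these endpoints, then $\langle y,\xi\rangle=0$ at that point and the slope rises by $|\langle\eta,\xi\rangle|$. The slope of the term $\langle y,\xi\rangle^+$ of $\phi_Z$ rises by the same amount there, and all other terms are convex. Hence $\phi_Z-\phi_P$ is convex on generic lines, and so it is convex everywhere by continuity.

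This difference is also positively homogeneous, so it is the support function of a compact convex set $P'$. Therefore $Z=P+P'$. Write $x=u+x'$ with $u\in P$ and $x'\in P'$. Then $x+u'-u=u'+x'\in Z$ for every $u'\in P$.
\end{proof}

Next we bound the tolerated errors, which is where the exponent $d-1$ arises. For a destination $w$ reachable through the output, let $\out_w(x)=\sum_gx_{g,w}$.

\begin{lemma}\label{size}
For every $x\in Z(U)$, all coordinates $x_{g,w}$ and all sums $\out_w(x)$ have absolute value at most $\gamma|U|^{d-1}$.
\end{lemma}
\begin{proof}
Call a gate \emph{shared} if it is the next gate of the outgoing edge of a destination in $R$. The root has no outgoing edge, so at most $d-1$ gates are shared. Every gate occupied by a request $(g,w)$, other than $g$ itself, is shared. Hence requests from different groups can conflict only at shared gates.

Consider an exchange $\xi=\one_A-\one_{A'}$. Form a graph on the groups that it involves, joining two groups if they have conflicting requests in $A\cup A'$. This graph is connected. Each shared gate is occupied by at most one request of $A$ and at most one of $A'$, so it accounts for at most one edge. Thus $\xi$ involves at most $d$ groups.

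Each group has at most one request in $A$ and at most one in $A'$. So a given set of at most $d$ groups supports at most $(d+1)^{2d}=\gamma$ exchanges. It follows that at most $\gamma|U|^{d-1}$ exchanges involve a given group, which proves the bound on the coordinates.

Now suppose that $R$ has an output. Every request counted by $\out_w$ occupies it, so $|\out_w(\xi)|\le1$. At most $\gamma|U|^{d-1}$ exchanges involve fewer than $d$ groups. It remains to show that $\out_w(\xi)=0$ when $\xi$ involves exactly $d$ groups. In that case there are $d-1$ shared gates, and each is occupied by both $A$ and $A'$. So $R$ contains $d-1$ destinations, and $w$ must be the root. The output is shared, since it is the next gate after a topmost destination in $R$. Hence $A$ and $A'$ each contain exactly one request for $w$, and $\out_w(\xi)=0$.
\end{proof}

We can now show that the guesses are available in time and are accurate in total.

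\begin{lemma}\label{track}
The guess $u(t)$ lies in $P(U_0,F_0(t))$ and is known at time $t$. For $x=\sum_{s\le t}(b(s)-u(s))$, all coordinates $x_{g,w}$ and all sums $\out_w(x)$ have absolute value at most $H$.
\end{lemma}
\begin{proof}
The vector $u^{i+1}(t)-b^i(t)$ is the sum of a point of $P(U_{i+1},F_{i+1}(t))$ and the indicator vector of the requests made in round $t$ by the groups in $U_i\setminus U_{i+1}$. These requests avoid $F_i(t)$, and $F_{i+1}(t)$ consists of $F_i(t)$ and their gates. So the vector lies in $P(U_i,F_i(t))$. By safety and induction on $t$, we get $x^i(t)\in Z(U_i)$. Also $b^0(t)=0$, so $u(t)\in P(U_0,F_0(t))$.

We show by induction on $t$ that $u^i(t)$ is known at time $t+\lfloor2^{i-1}\rfloor$ and that $x^i(t)$ is known at time $t+2^i$. Groups outside $U_i$ have $n_g\le2^{i-1}$, so $b^i(t)$ and $F_i(t)$ are known at time $t+\lfloor2^{i-1}\rfloor$. The same reason gives the claim for $u^{I+1}(t)$. By induction, $x^i(t-2^i)$ is known at time $t$. The claim for $u^i(t)$ now follows from~\eqref{guess}, and the claim for $x^i(t)$ from~\eqref{debt}. In particular, $u(t)$ is known at time $t$.

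Summing~\eqref{debt} over rounds and levels gives
\[
x=\sum_{i=0}^I\ \sum_{s=t-2^i+1}^{t}x^i(s).
\]
By Lemma~\ref{size}, each quantity in the statement has absolute value at most
\[
\gamma\sum_{i=0}^I2^i|U_i|^{d-1}\le\gamma N^{d-2}\sum_g\ \sum_{i\ge0:\,2^i<2n_g}2^i\le4\gamma N^{d-2}\sum_gn_g\le H.\qedhere
\]
\end{proof}

The next lemma transfers these properties to the flow of Step 2. Let $\inj_{v,w}(t)$ be the number of packets for $w$ injected at $v$ in round $t$.

\begin{lemma}\label{flow}
The flow $f^R(t)$ is well defined and is known at time $t$. Moreover:
\begin{enumerate}
\item $\sum_wf^R_{e,w}(t)\le1$ for every $e\in E_R$, and $f^R_{e,w}(t)=\alpha_{e,w}(t)$ if $e$ is light.
\item At each $v\in R$ and for each $w\ne v$, the outgoing flow for $w$ equals the incoming flow for $w$ plus $\inj_{v,w}(t)$.
\item If $e$ is an input or the output, then $\bigl|\sum_{s\le t}(f^R_{e,w}(s)-\alpha_{e,w}(s))\bigr|\le5H$ for every $w$.
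\end{enumerate}
\end{lemma}
\begin{proof}
A request is made at most once per round. So Lemma~\ref{track} gives
\[
\bar u(t)-H-n\le\bar b(t)-n\le\bar b(t-n).
\]
Step 2 therefore refers only to packets injected by round $t-n$. Their inputs are known at time $t$, because $n_g\le n$.

Since $u(t)\in P(U_0,F_0(t))$, the total flow on each gate is at most $1$. All flow on an edge of $E_R$ also crosses its next gate, so the same bound holds on every edge. Paths that start with an input use only heavy edges, so a light edge carries exactly the routes injected inside $R$. This proves (1). Property (2) holds because the flow is a sum of paths.

For the output, (3) is the bound on $\out_w$ in Lemma~\ref{track}. For an input $e$, consider the request of its group for $w$. Let $\chi(y)$ be $1$ if $e_{\lceil y\rceil}=e$, and $0$ otherwise. The difference in (3) is
\[
\Bigl|\int_{-H-n}^{\bar u(t)-H-n}\chi(y)\,dy-\int_0^{\bar b(t)}\chi(y)\,dy\Bigr|\le 2(H+n)+|\bar u(t)-\bar b(t)|\le5H.\qedhere
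\]
\end{proof}

It remains to combine the regions and account for the actual packets.

\begin{theorem}\label{alg}
Let $d\ge2$, and consider an $n$-node directed tree with unit capacities and at most $d$ destinations. Guess-And-Repay has speed $1$, and on every $(1,0)$-bounded pattern it keeps all loads at most $d^{O(d)}n^{1-1/d}$.
\end{theorem}
\begin{proof}
The tail $v$ of an edge $e\in E_R$ is within distance $\tau$ of every node of $R$. By Lemma~\ref{flow}, the value $\hat f_{e,w}(t)$ is therefore determined by the injections at nodes $v'$ in rounds $s$ with $s+\dist(v',v)\le t+\tau$. Whether $v$ has a suitable packet depends only on its own injections and on earlier decisions of $v$ and its in-neighbors. By induction on the rounds, the algorithm has speed $1$.

Fix a non-root node $v$ and a destination $w\ne v$. The \emph{imbalance} of a flow at time $t$ is the sum, over rounds $s\le t$, of $\inj_{v,w}(s)$ plus the flow for $w$ into $v$ minus the flow for $w$ out of $v$. By Lemma~\ref{flow}(2), the imbalance of $f^h$ is zero unless shift $h$ cuts the outgoing edge $e$ of $v$. In that case, $e$ is the output of a region $R$ and an input of a region $R'$, and the imbalance is
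\[
\sum_{s\le t}\bigl(f^R_{e,w}(s)-f^{R'}_{e,w}(s)\bigr).
\]
By Lemma~\ref{flow}(3), this has absolute value at most $10H$. At most one shift cuts $e$, so the imbalance of $f$ has absolute value at most $10H/\Lambda=40\gamma N^{d-1}$.

After each round, the credits of an edge sum to less than $d$. Indeed, either a credit is reduced and the sum does not grow, or all credits are less than $1$. On light edges, $\hat f=f=\alpha$. Since $v$ has at most $N$ heavy incoming edges, the imbalance $\Delta(t)$ of $\hat f$ satisfies
\[
|\Delta(t)|\le\beta:=40\gamma N^{d-1}+d(N+1).
\]

Let $X(t)$ be the number of released packets for $w$ at $v$ at the end of round $t+\tau$. We claim that $X(t)\le\Delta(t)+\beta+1$, which holds for $t=0$. If $v$ is not scheduled to send a packet for $w$, or is scheduled and sends one, then $X-\Delta$ does not increase. Otherwise, $v$ has no released packet for $w$ before the forwarding step. Then $X(t)$ is at most the number of scheduled arrivals, which is at most $\Delta(t)-\Delta(t-1)+1$. The claim follows in both cases.

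Thus $v$ holds at most $2\beta+1$ released packets for each destination at the end of each round. At most one packet is injected at $v$ per round, so at any time it holds at most $\tau+1$ further packets. Its load is at most $d(2\beta+1)+\tau+1\le d^{O(d)}n^{1-1/d}$.
\end{proof}

\subsection{Existential optimality}

Theorem~\ref{alg} and Corollary~\ref{separation}(1) together determine the worst case.

\begin{corollary}
Fix $d\ge2$. Over all $n$-node directed trees with unit capacities and $d$ destinations, the optimal worst-case buffer size of an algorithm of constant speed against $(1,0)$-bounded patterns is $\Theta(n^{1-1/d})$.
\end{corollary}

\section{Conclusion}\label{conc}

We have shown that the small cost of locality on trees depends on having a single destination. With two or more destinations and traffic at full rate, a central controller saves a polynomial factor in buffer size over every local algorithm in the worst case.

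Several questions remain. Our upper bound is proved only for $\sigma=0$, and it places no limit on control messages or local computation. We do not know whether $O(n^{1-1/d}+\sigma)$ is achievable for fixed $d$, or whether a rule that looks only at neighboring buffers can match the lower bound. Our lower bound uses links at their full capacity, and we leave open the case of a constant rate $\rho<1$. Finally, the construction needs many branches, so it does not settle the case of a line with a constant number of destinations.

\end{document}
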